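# Committee polyhedral separability in fixed dimension: approximation below the square root and polynomial inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum affine separating committee problem for $m$ points in general position in a space of fixed dimension $n\ge2$, known as MASC-GP($n$). The best approximation ratio known for it is Khachay's $O((m\ln m/n)^{1/2})$, and the known hardness results exclude only an approximation scheme. We improve both bounds by polynomial factors. First, we give a deterministic polynomial-time algorithm with ratio $O(m^{1/2-1/(2n)})$, which does not need general position. Second, we prove that a ratio polynomial in $m$ is unavoidable in every fixed dimension $n\ge2$ unless $NP=ZPP$. The excluded ratio is $m^{1/10-\varepsilon}$ in the plane, and its exponent tends to $1/3$ as $n$ grows.

**Keywords** Polyhedral separability · Affine committees · Discrepancy · Hardness of approximation

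## 1 Introduction

When no hyperplane separates two classes of points, a majority vote of several hyperplanes can be used instead. Given a sample

$$(x_1,y_1),\dots,(x_m,y_m),\qquad x_i\in\mathbb R^n,\quad y_i\in\{-1,1\},$$

one looks for affine functions $f_1,\dots,f_q$ whose *vote*

$$F(x)=\sum_{j=1}^q\operatorname{sign}f_j(x)$$

has sign $y_i$ at every $x_i$. The number $q$ controls the capacity of the classifier. Minimizing it is the Minimum Affine Separating Committee (MASC) problem.

The problem is NP-hard even for a fixed $n\ge2$ and points in general position. For this case, MASC-GP($n$), Khachay (2015) used boosting to obtain the ratio $O((m\ln m/n)^{1/2})$. Two questions arise:

(i) Can the exponent $1/2$ be lowered?

(ii) Can the ratio be made logarithmic, as it is on the so-called nice instances, or at least $m^{o(1)}$?

We answer the first question positively, with the ratio $O(m^{1/2-1/(2n)})$ (Theorem 5). We answer the second negatively for every $n\ge2$, assuming $NP\ne ZPP$ (Theorem 6). Under this assumption, the best possible ratio is therefore $m^{\Theta(1)}$. Our upper and lower exponents do not coincide.

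Section 2 discusses related work, Sect. 3 states the problem, and Sect. 4 collects the known results that we use. The algorithm is given in Sect. 5 and the lower bounds in Sect. 6. Section 7 summarizes the results and lists open questions. Most proofs are in the appendices.

## 2 Related work

Mazurov (1971) proved that any two disjoint finite sets have a separating committee. Khachay and Poberii (2009) showed that MASC-GP($n$) is NP-hard. They also gave the GreedyCommittee algorithm, with ratio $O(m/n)$ in general and $O(\ln m)$ on nice instances. Poberii (2010) proved Max-SNP-hardness. We know of no earlier superconstant lower bound in fixed dimension. In unbounded dimension, MASC is not in Apx unless $P=NP$ (Khachai 2008). For exact training of two-layer networks in fixed dimension, see Froese and Hertrich (2023).

Our algorithm is assembled from known tools. These are the discrepancy bound of Matoušek (1995), constructive partial coloring (Lovett and Meka 2015; Levy et al. 2017), and digit-by-digit rounding (Lovász et al. 1986). The idea of shortening a vote by discrepancy minimization appears in Grønlund et al. (2019).

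Alon et al. (2023), building on Alexander (1990), showed that every labeling of a grid has a comparatively large margin. They deduced by counting that a vote of halfspaces with margin $\gamma$ may need $\gamma^{-2n/(n+1)}$ members, up to logarithms. Our reductions exploit this contrast between margin and counting.

Our reductions start from tables of weights tied by marginal equations, as in Dinur et al. (2003). Hair and Sahai (2026) combined such tables with the expanders of Kalev and Ta-Shma (2022) to prove polynomial hardness for lattices and codes. Lemma 2 uses the same two ingredients. We need a statement about approximate real solutions, which we prove directly.

## 3 Problem statement

Throughout, $n\ge2$ is fixed, inputs are rational, and $[k]=\{1,\dots,k\}$. Implied constants may depend on $n$ and on a fixed parameter $\varepsilon$. The sample points are distinct. Put $A=\{x_i:y_i=1\}$ and $B=\{x_i:y_i=-1\}$.

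**Definition 1** A sequence of affine functions $(f_1,\dots,f_q)$ is a *committee of length $q$* for $A$ and $B$ if more than half of its members are positive at each point of $A$, and more than half are negative at each point of $B$.

**Problem 1** (MASC) Find a committee of the least length, denoted by $OPT$. In MASC-GP($n$), any $n+1$ sample points are assumed to be affinely independent.

By slightly shifting constant terms, we may assume that no member vanishes on a prescribed finite set. Definition 1 then says that $y_iF(x_i)>0$ for all $i$. Affine functions induce $O(m^n)$ *sign patterns* in $\{-1,1\}^m$. These can be listed in polynomial time and realized with coefficients of polynomial bit length.

We also use a homogeneous form. A vector $R\in\mathbb R^{n+1}$ with $R_{n+1}\ne0$, called a *row*, represents the point $(R_1,\dots,R_n)/R_{n+1}$ with label $\operatorname{sign}R_{n+1}$. A committee is then a sequence of linear functionals whose vote is positive on every row. General position means that any $n+1$ rows are linearly independent.

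## 4 Known results

The following is the bound that we improve.

**Theorem 1** (Khachay 2015) *MASC-GP($n$) has a polynomial-time approximation algorithm with ratio $O((m\ln m/n)^{1/2})$.*

Our proofs use three published theorems.

**Theorem 2** (Haussler 1995; see Matoušek 1999, Ch. 5) *Suppose that the projection of $V\subseteq\{-1,1\}^N$ to any $k$ coordinates has $O(k^n)$ elements. Then, for $0<\delta\le N$, a subset of $V$ with pairwise Hamming distances above $\delta$ has $O((N/\delta)^n)$ elements.*

**Theorem 3** (Levy et al. 2017, after Lovett and Meka 2015) *Let $v_i\in\mathbb R^N$ be unit vectors, let $\chi^0\in[-1,1]^N$, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le N/32$. A deterministic polynomial-time algorithm finds $\chi\in[-1,1]^N$ with at least $N/2$ coordinates equal to $\pm1$ and with $\langle v_i,\chi-\chi^0\rangle\le C\lambda_i$ for all $i$. Here $C$ is an absolute constant.*

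**Theorem 4** (Kalev and Ta-Shma 2022) *Let $15\le r\le N\le Q$, where $Q$ is prime. Identify $\mathbb F_Q^N$ with the polynomials of degree less than $N$. For $a\in\mathbb F_Q$ put $h_a(y)=(y(a),y'(a),\dots,y^{(r-1)}(a))$. Then every $S\subseteq\mathbb F_Q^N$ satisfies*

$$\sum_a|h_a(S)|\ge|S|\Bigl(Q-\tfrac12N(r+1)(Q|S|)^{1/(r+1)}\Bigr).$$

We also need some standard facts about perturbations.

**Property 1** Let $p_1,\dots,p_M\in\mathbb Q^r$, where $r$ is fixed and repetitions are allowed. One can compute $\delta>0$ of polynomial bit length such that:

(a) for $0<\tau\le\delta$, any $r$ of the vectors $p_i+\tau(1,i,\dots,i^{r-1})$ are independent;

(b) if any $r$ of the $p_i$ are independent, then every $w$ satisfies $|\langle w,p_i\rangle|\ge\delta\|w\|$ for all but at most $r-1$ indices;

(c) if $\|p_i'-p_i\|\le\delta$ for all $i$, then for every $w\ne0$ there is $w_0\ne0$ with $\langle w_0,p_i\rangle\langle w,p_i'\rangle\ge0$ for all $i$.

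In (a), each determinant is a polynomial in $\tau$ whose leading coefficient is a Vandermonde determinant. Part (b) is Cramer's rule. For (c), let $\sigma_i=\operatorname{sign}\langle w,p_i'\rangle$. If no $w_0$ exists, then $\min_{\|u\|_\infty=1}\max_i(-\sigma_i\langle u,p_i\rangle)$ is positive. It is the value of a linear program, hence at least $2^{-\mathrm{poly}}$, which is impossible for small $\delta$.

Each perturbation below is taken small enough to preserve the strict inequalities fixed before it. Polynomial bit length always suffices for this.

## 5 Approximation algorithm

Let $\varphi_1,\dots,\varphi_k$ be the sign patterns on the sample. The linear program

$$\tau=\min\Bigl\{\sum_j\alpha_j:\ \alpha\ge0,\ \ y_i\sum_j\alpha_j\varphi_j(x_i)\ge1\ \ (i\in[m])\Bigr\}\tag{1}$$

satisfies $1\le\tau\le OPT$. We round a multiple of its solution.

**Lemma 1** *Given rational $\alpha_j\ge0$ with $\sum\alpha_j\le W$, where $W\ge1$, one can find in deterministic polynomial time integers $\beta_j\ge0$ with $\sum\beta_j\le W$ and*

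$$\Bigl|\sum_j(\beta_j-\alpha_j)\varphi_j(x_i)\Bigr|=O\bigl(W^{1/2-1/(2n)}\bigr)\qquad(i\in[m]).$$

**Algorithm 1** RoundedCommittee

1. Project the sample injectively to a line and renumber it in increasing order. Choose thresholds $\theta_i$ between consecutive points. The function $\frac{y_1+y_m}2+\sum_{i<m}\frac{y_{i+1}-y_i}2\operatorname{sign}(x-\theta_i)$ equals $y_i$ at the $i$th point. It gives a baseline committee of length at most $m$.
2. Find an optimal solution $\alpha$ of (1).
3. For $\mu=1,2,4,\dots$, apply Lemma 1 to $\mu\alpha$ with $W=\mu\tau$. Stop when the multiplicities $\beta_j$ define a committee.
4. Return the shorter of the two committees.

**Theorem 5** *For every fixed $n\ge2$, with or without general position, Algorithm 1 runs in polynomial time and has approximation ratio*

$$O\Bigl(\min\Bigl\{OPT^{\frac{n-1}{n+1}},\ \frac m{OPT}\Bigr\}\Bigr)=O\bigl(m^{\frac12-\frac1{2n}}\bigr).$$

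Lemma 1 and Theorem 5 are proved in Appendix 1.

**Remark 1** Running GreedyCommittee as well, and keeping the shorter answer, retains the ratio $O(\ln m)$ on nice instances.

## 6 Inapproximability

Put

$$b_2=\frac1{10},\qquad b_3=b_4=b_5=\frac1{20},\qquad b_n=\frac{n-5}{3n-13}\quad(n\ge6).$$

**Theorem 6** *Fix $n\ge2$ and $0<b<b_n$. MASC-GP($n$) has no polynomial-time $m^b$-approximation algorithm unless $NP=ZPP$. It has no such randomized algorithm unless $NP\subseteq BPP$.*

We reduce from the NP-complete Exact Cover problem: given $a_1,\dots,a_N\in\{0,1\}^N$, decide whether some subset of them sums to the all-ones vector $\mathbf 1$. By padding, we assume that $N$ is a large power of two.

We first build a linear system with many marked variables. For a yes-instance it has a solution in which few of them are large. For a no-instance, many are large in every solution. We then realize the system geometrically, so that each large variable forces the committee to reproduce many random labels.

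### 6.1 An additive system

The *defect* of a real vector $x$ in a system of equations $x_a+x_b=x_c$ is

$$\sum_{\text{equations}}|x_a+x_b-x_c|+\sum_u\max(0,-x_u).$$

**Lemma 2** *Fix $\varepsilon\in(0,1)$. From an Exact Cover instance one can construct in polynomial time an integer $K\ge N$, a system of equations $x_a+x_b=x_c$, a distinguished variable $o$, and a set $\mathcal M$ of marked variables, with the following properties.*

(i) *There are at most $K^{2+\varepsilon}$ equations. Every variable occurs in at least one and at most $K^\varepsilon$ of them. Moreover, $K\le|\mathcal M|\le K^{1+\varepsilon}$.*

(ii) *For a yes-instance, there is a 0/1 solution with $x_o=1$ and at most $K^\varepsilon$ ones.*

(iii) *For a no-instance, every real $x$ with $x_o=1$ and defect at most $K^{-\varepsilon}$ has $x_v\ge K^{-1-\varepsilon}$ for at least $K$ marked variables $v$.*

The proof is in Appendix 2.

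### 6.2 Strict inequalities

A sample can impose only homogeneous strict inequalities, so we rewrite the system in that form. Choose integers $I,J$ with

$$2^I=\Theta(K^{1+\varepsilon}),\qquad\Lambda:=2^{J+2}=\Theta(K^{2+3\varepsilon}).$$

Add variables $c_0,\dots,c_{J-1}$ and write $c_J=o$. For each marked $v=v_0$, add variables $v_1,\dots,v_I$ and the *halving equations* $x_{v_i}+x_{v_i}=x_{v_{i-1}}$.

Each variable $u$ receives four integer *unknowns* $X_1(u),X_2(u),X_3(u),X_1(u^\circ)$. Its value is read as $x_u=X_1(u)-X_1(u^\circ)$. For every variable $u$ we impose

$$\begin{gathered}\pm(X_1(u)-X_2(u))+X_3(c_0)>0,\qquad\pm(X_1(u)-X_3(u))+X_2(c_0)>0,\\ \pm X_1(u^\circ)+X_2(c_0)+X_3(c_0)>0,\qquad X_1(u)+X_2(u)+X_3(u)>0.\end{gathered}\tag{2}$$

For every original or halving equation $x_a+x_b=x_c$ we impose

$$X_1(a)+X_2(b)-X_3(c)>0,\qquad X_1(c)-X_2(a)-X_3(b)>0.\tag{3}$$

Finally, for $0\le i<J$ and $\{j,j',j''\}=\{1,2,3\}$ we impose

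$$X_j(c_{i+1})-X_{j'}(c_i)-X_{j''}(c_i)>0.\tag{4}$$

Each inequality has exactly one term with each of the subscripts 1, 2, 3. The variable $c_0$ acts as a tolerance, and (4) keeps it small relative to $x_o$. The *excess* of a marked variable $v$ is

$$e_v=X_1(v_I)-X_2(c_0).$$

For a yes-instance we define a *canonical solution*. Multiply the solution in Lemma 2(ii) by $\Lambda$, extend it by the halving equations, and give $c_i$ the value $2^{i+2}-2$ for $i<J$. Denote these values by $\xi_u$, and put

$$X_1(u)=\xi_u+1,\qquad X_2(u)=X_3(u)=\xi_u,\qquad X_1(u^\circ)=0.$$

This satisfies (2)–(4). The absolute values of the unknowns sum to $O(K^{2+4\varepsilon})$, and those of all terms of all inequalities sum to $O(K^{2+5\varepsilon})$. At most $K^\varepsilon$ marked variables have $\xi_v\ne0$. We call them *active*. They have $e_v=O(K^{1+2\varepsilon})$, and the other marked variables have $e_v=-1$.

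The *test* of a set of equations consists of (3) for these equations, (2) for their variables and for $c_0$ and $o$, and all of (4).

**Lemma 3** *Suppose that all left-hand sides in a test exceed $-2D$, where $D\ge0$. Put $\eta=D+|x_o|/\Lambda$.*

(a) *The tested equations hold for $x$ up to $O(\eta)$, and their variables satisfy $x_u\ge-O(\eta)$.*

(b) *If $D=0$, then $x_o\ge\Lambda/32$.*

(c) *If $D=0$, the halving equations of $v$ are tested, and $x_v\ge x_oK^{-1-\varepsilon}/4$, then $e_v>0$.*

The proof is in Appendix 3. If all of (2)–(4) hold, Lemma 3 shows that $x/x_o$ has defect $O(K^{2+\varepsilon}/\Lambda)=O(K^{-2\varepsilon})$ in the original system. Lemmas 2(iii) and 3(c) then give the following.

**Corollary 1** *For a no-instance, every integer solution of (2)–(4) has $e_v>0$ for at least $K$ marked variables.*

### 6.3 Geometric realizations

Each of the next two lemmas gives a randomized polynomial-time construction of a sample in general position and a number $q$. For a yes-instance, $OPT\le q$ always holds.

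**Lemma 4** *Let $n=d+4\ge6$. There is such a construction in $\mathbb R^n$ with $m=O(K^{(3d-1)/(d-1)+\varepsilon}\log K)$. For a no-instance, $OPT=\Omega(qK^{1-4\varepsilon}/\log K)$ with probability $1-o(1)$.*

**Lemma 5** *There is such a construction in $\mathbb R^2$ with $m=O(K^{10+13\varepsilon})$. For a no-instance, $OPT=\Omega(qK^{1-2\varepsilon}/\log^2K)$ with probability $1-o(1)$.*

**Lemma 6** *For $n\ge3$, an instance of MASC-GP(2) with $m$ points can be transformed in polynomial time into an instance of MASC-GP($n$) with $nm^2$ points and the same optimum.*

These lemmas are proved in Appendices 4–6.

*Proof of Theorem 6.* For $n=d+4\ge6$ we have $(d-1)/(3d-1)=b_n$. Hence, for small $\varepsilon$, the three lemmas give a gap larger than $m^b$ in every dimension. Run an $m^b$-approximation algorithm, and accept if its committee has length at most $m^bq$. Yes-instances are always accepted, and no-instances are accepted with probability $o(1)$. Thus $NP\subseteq coRP$, which implies $NP=ZPP$. A randomized algorithm gives $NP\subseteq BPP$ in the same way. ∎

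## 7 Conclusions and future work

Table 1 compares the bounds. In particular, the logarithmic ratio on nice instances cannot extend to all instances, even in the plane, unless $NP=ZPP$.

**Table 1** Exponent of $m$ in the approximation ratio for MASC-GP($n$)

| Dimension | Khachay (2015) | Achieved here | Smaller exponents are hard |
|---|---|---|---|
| $2$ | $1/2$ | $1/4$ | $1/10$ |
| $3,\ 4,\ 5$ | $1/2$ | $1/3,\ 3/8,\ 2/5$ | $1/20$ |
| $6$ | $1/2$ | $5/12$ | $1/5$ |
| $n\ge6$ | $1/2$ | $(n-1)/(2n)$ | $(n-5)/(3n-13)$ |

Several questions remain open.

(i) What is the exact exponent? For large $n$, our bounds leave the interval from about $1/3$ to about $1/2$.

(ii) Can the random labels in the reductions be replaced by explicit ones?

(iii) How quickly can the ratio of Theorem 5 be attained? We have not optimized the running time.

## Appendix 1: Proofs of Lemma 1 and Theorem 5

Put $\kappa=(n-1)/(2n)$. We first show that any $N$ patterns can be given signs $\chi_j=\pm1$, in polynomial time, so that

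$$\Bigl|\sum_j\chi_j\varphi_j(x_i)\Bigr|=O(N^\kappa)\qquad(i\in[m]).\tag{5}$$

This is Matoušek's chaining argument. Let $V$ consist of the vectors $(\varphi_j(x_i))_{j\le N}$, $i\in[m]$. Since $k$ hyperplanes form $O(k^n)$ cells, Theorem 2 applies. Choose greedily maximal subsets $V_l\subseteq V$ with pairwise distances above $N2^{-l}$, for $l=0,1,\dots,\lceil\log_2N\rceil+1$. Then $|V_l|=O(2^{nl})$, and the last subset is $V$.

Each element of $V_l$ differs from an element of $V_{l-1}$ by a vector of norm $O(\sqrt{N2^{-l}})$, which we call a link of level $l$. Let $l_0$ be the largest integer with $2^{nl_0}\le cN$, where $c$ is a small constant. Every vector of $V$ is an element of $V_{l_0}$ plus one link of each higher level.

Apply Theorem 3 to the following vectors, normalized and taken with both signs: the elements of $V_{l_0}$, with $\lambda=0$, and the nonzero links of each level $l>l_0$, with $\lambda=4\sqrt{(n+1)(l-l_0)}$. The sum in its hypothesis is $O(2^{nl_0})\le N/32$. For every $v\in V$ we obtain

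$$|\langle v,\chi-\chi^0\rangle|=O\Bigl(\sum_{l>l_0}\sqrt{N2^{-l}(l-l_0)}\Bigr)=O(N^\kappa).$$

Start from $\chi^0=0$ and repeat on the coordinates that are not yet $\pm1$. Round the last $O(1)$ coordinates arbitrarily. The errors are bounded by a geometric series, which proves (5).

Now round all $\alpha_j$ down to multiples of $2^{-s}$, where $2^s$ is at least the number of patterns. This costs an error of at most 1. For $l=s,\dots,1$, consider the weights that are odd multiples of $2^{-l}$. There are at most $2^lW$ of them. Sign them as in (5), reversing all signs if necessary so that $\sum\chi_j\le0$, and add $2^{-l}\chi_j$ to each. The weights become nonnegative multiples of $2^{1-l}$, and their sum does not grow. The total error is $1+O(\sum_l2^{-l}(2^lW)^\kappa)=O(W^\kappa)$. This proves Lemma 1.

In Step 3 of Algorithm 1, the rounded vote satisfies $y_iF(x_i)\ge\mu-O((\mu\tau)^\kappa)$. This is positive once $\mu$ exceeds a constant times $\tau^{\kappa/(1-\kappa)}=\tau^{(n-1)/(n+1)}$. So Step 3 stops after $O(\log m)$ trials, with length $O(\tau^{2n/(n+1)})$. Since $\tau\le OPT$, the first bound of Theorem 5 follows. The second holds because

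$$\min\Bigl\{OPT^{\frac{n-1}{n+1}},\frac m{OPT}\Bigr\}\le\Bigl(OPT^{\frac{n-1}{n+1}}\Bigr)^{1-\kappa}\Bigl(\frac m{OPT}\Bigr)^{\kappa}=m^\kappa.\qquad∎$$

## Appendix 2: Proof of Lemma 2

Choose a large constant $r=r(\varepsilon)$, then a large integer constant $c=c(r)$, and a prime $Q\in[N^c,2N^c]$. Since $Q>N$, we may consider Exact Cover over $\mathbb F_Q$. Let $\mathcal H$ be the family of the $Q$ linear maps in Theorem 4. A tuple of maps acts by concatenating their values. Put

$$L=Q^{r-2},\qquad K=\lfloor L^r/4\rfloor,\qquad\gamma_0=NrQ^{-1/(r+1)},\qquad\gamma=4r\gamma_0.$$

**Decoding.** We claim that for every distribution $\mu$ on at most $4K$ vectors there are maps $\mathrm{Dec}_{\mathbf g}$ such that

$$\Pr_{\mathbf g\in\mathcal H^r,\ y\sim\mu}\bigl[\mathrm{Dec}_{\mathbf g}(\mathbf g(y))\ne y\bigr]\le\gamma.\tag{6}$$

If $|S|\le L+1$, Theorem 4 gives $\mathbb E_h|h(S)|\ge(1-\gamma_0)|S|$. So a uniform $y\in S$ shares its value with another element with probability at most $2\gamma_0$.

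Next, if $|S|\le L^i$ with $i\ge1$, the fiber of $h$ in $S$ containing a uniform $y$ has more than $L^{i-1}$ elements with probability at most $4\gamma_0$. For $|S|\le L+1$ this was just shown. Otherwise, add $L$ random other elements of $S$ to $y$. If the fiber is that large, one of them lies in it with probability at least $1-(1-1/L)^L>1/2$. The previous bound, applied to these $L+1$ elements, gives the assertion.

Conditioned on its fiber, $y$ is uniform in that fiber. Applying the assertion $r$ times therefore gives $\mathbb E_{\mathbf g}|\mathbf g(S)|\ge(1-\gamma)|S|$ whenever $|S|\le L^r$. Let $\mathrm{Dec}_{\mathbf g}$ return a most probable preimage. Its success probability is $\int_0^1|\mathbf g(\{y:\mu(y)>s\})|\,ds$, whose mean is at least $1-\gamma$. This proves (6).

**The system.** Take a complete binary tree with leaves $1,\dots,N$. The children of an internal node $u$ are $u'$ and $u''$. Let $\Sigma=(\mathbb F_Q^r)^{r+1}$, and let $\mathbf h$ range over $\mathcal H^{r+1}$. The variables are $x_o$ and the entries of the following tables:

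- $p_i$, indexed by $\{0,1\}$, for each leaf $i$;
- $P_{u,\mathbf h}$, indexed by $\Sigma$, for each node $u$ (these entries are marked);
- $Z_{u,\mathbf h}$, indexed by $\Sigma^2$, for each internal node $u$.

The image of a table under a map is obtained by summing over fibers. We impose these linear conditions.

1. Every table sums to $x_o$.
2. For a leaf $i$, the table $P_{i,\mathbf h}$ is the image of $p_i$ under $\omega\mapsto\omega\mathbf h(a_i)$.
3. The images of $Z_{u,\mathbf h}$ under $(\alpha,\beta)\mapsto\alpha,\ \beta,\ \alpha+\beta$ are $P_{u',\mathbf h},\ P_{u'',\mathbf h},\ P_{u,\mathbf h}$, respectively.
4. If $\mathbf h$ and $\mathbf h'$ differ in one position, then $Z_{u,\mathbf h}$ and $Z_{u,\mathbf h'}$ have the same image when this position is deleted from $\alpha$ and $\beta$.
5. $P_{\mathrm{root},\mathbf h}(\mathbf h(\mathbf 1))=x_o$.

Each scalar equation here equates two sums. Compute them by balanced binary trees of additions, with fresh variables. A fresh variable $z$ with $z+z=z$ expresses an empty sum and the final equality.

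There are $Q^{r+O(1)}=K^{O(1/r)}$ conditions on tables, and $|\Sigma|=K^{1+O(1/r)}$. Each condition gives $O(|\Sigma|^2)$ equations and uses each variable $O(1)$ times. This proves (i) for large $r$.

Given an exact cover, let $y_u$ be the sum of the chosen vectors below $u$. Put a single 1 in each table: at the chosen bit, at $\mathbf h(y_u)$, or at $(\mathbf h(y_{u'}),\mathbf h(y_{u''}))$. Each condition creates $O(\log K)$ nonzero partial sums. This proves (ii).

**Proof of (iii).** Suppose that $x_o=1$, the defect is at most $K^{-\varepsilon}$, and fewer than $K$ marked variables reach $K^{-1-\varepsilon}$. We show that an exact cover exists. Constants below depend only on $r$.

For large $r$, both $K^{-\varepsilon}$ and $|\Sigma|K^{-1-\varepsilon}$ are at most $\gamma$. Replace each table by its normalized positive part. The tables become probability distributions, and each condition holds up to $O(\gamma)$ in the $\ell_1$ norm $\|\cdot\|$. Moreover, $P_{u,\mathbf h}$ has mass $1-O(\gamma)$ on a set $S_{u,\mathbf h}$ of fewer than $K$ indices.

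For each node $u$ of height $l$, we construct a distribution $\mu_u$ on at most $4K$ subset sums of the vectors below $u$, such that

$$\mathbb E_{\mathbf h}\|P_{u,\mathbf h}-\mathbf h(\mu_u)\|\le C^{l+1}\gamma,\qquad C=C(r).\tag{7}$$

We choose $c$ so large that $C^{\log_2N+1}\gamma=o(1)$. At a leaf, $p_i$ gives the distribution.

Let both children of $u$ satisfy (7), with right-hand side $\zeta\ge\gamma$. Draw $(\alpha,\beta)$ from $Z_{u,\mathbf h}$. Couple $\alpha$ optimally with $\mathbf h(y')$, where $y'\sim\mu_{u'}$, and couple $\beta$ optimally with $\mathbf h(y'')$, where $y''\sim\mu_{u''}$. The law $\nu_{\mathbf h}$ of $(y',y'')$ has marginals $\mu_{u'}$ and $\mu_{u''}$, and

$$\mathbb E_{\mathbf h}\|Z_{u,\mathbf h}-\mathbf h(\nu_{\mathbf h})\|=O(\zeta).$$

Let $\mathbf h'$ arise from $\mathbf h$ by resampling one given position, and let $\mathbf g$ consist of the other $r$ positions. Condition 4 gives $\mathbb E\|\mathbf g(\nu_{\mathbf h})-\mathbf g(\nu_{\mathbf h'})\|=O(\zeta)$. Apply the decoders (6) for $\mu_{u'}$ and $\mu_{u''}$ to the two components. Their failure probabilities depend only on the marginals, so $\mathbb E\|\nu_{\mathbf h}-\nu_{\mathbf h'}\|=O(\zeta)$. Resampling the positions one at a time extends this bound to independent $\mathbf h$ and $\mathbf h'$.

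Fix an $\mathbf h'$ that is no worse than average, and let $\mu$ be the law of $y'+y''$ under $\nu_{\mathbf h'}$. By linearity and condition 3,

$$\mathbb E_{\mathbf h}\|P_{u,\mathbf h}-\mathbf h(\mu)\|=O(\zeta).$$

It remains to reduce the support. Let $Y=\{y:\Pr_{\mathbf h}[\mathbf h(y)\in S_{u,\mathbf h}]\ge1/2\}$. Markov's inequality gives $\mu(Y)=1-O(\zeta)$. Suppose that $Y$ contains $4K$ vectors, and let $y$ be uniform among them. Any rule recovers $y$ from $\mathbf h$ and $\mathbf h(y)$ with probability at most $1/2+K/(4K)=3/4$, which contradicts (6). Hence $|Y|<4K$, and we take $\mu_u$ to be $\mu$ conditioned on $Y$. This proves (7).

At the root, condition 5 gives $\Pr[\mathbf h(y)=\mathbf h(\mathbf 1)]=1-o(1)$ for $y\sim\mu_{\mathrm{root}}$. For a fixed $y\ne\mathbf 1$, this probability is at most $N/Q=o(1)$. So $\mathbf 1$ lies in the support of $\mu_{\mathrm{root}}$ and is a subset sum. ∎

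## Appendix 3: Proof of Lemma 3

Put $E=2D$, $s=\max_jX_j(c_0)$, and $\eta_0=\max(s,0)+E$. Adding suitable pairs of the first four inequalities (2) for $u=c_0$ gives $X_j(c_0)>-E$ for $j=1,2,3$. In particular, $s\ge\eta_0-2E$.

For each variable whose inequalities (2) are in the test, we have $|X_1(u)-X_j(u)|\le\eta_0$ and $|X_1(u^\circ)|\le2\eta_0$. Thus $|X_j(u)-x_u|\le3\eta_0$. By (2) and (3), the assertions in (a) hold with error $10\eta_0$.

Two applications of (4) give $\min_jX_j(c_2)\ge s-6E$. The numbers $z_i=\min_jX_j(c_i)-E$ satisfy $z_{i+1}\ge2z_i$. Hence

$$x_o\ge2^{J-2}(s-7E)-2\eta_0\ge\frac\Lambda{32}(\eta_0-18E).$$

So $\eta_0=O(\eta)$, which proves (a). If $D=0$, then $s\ge1$ by integrality, which proves (b).

In case (c), the halving equations give

$$e_v\ge2^{-I}x_v-O(\eta_0)\ge x_o\bigl(\Omega(K^{-2-2\varepsilon})-O(K^{-2-3\varepsilon})\bigr)>0.\qquad∎$$

## Appendix 4: Proof of Lemma 4

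Put $k=\lceil K^{2/(d-1)}\rceil$ and $\rho=\lfloor k^d/K\rfloor$. Then $K\le k^{(d-1)/2}$.

**Labelings of a grid.** Every labeling $\sigma:[k]^d\to\{-1,1\}$ is matched with margin $\Omega(k^{-(d+1)/2})$ by a convex combination of sign patterns (Alon et al. 2023). We include a short proof.

Let $\nu$ be a signed measure on the grid with $\ell_1$ norm 1, and suppose that every sign pattern has integral at most $\Delta$ in absolute value. For a unit vector $\omega$, the function $t\mapsto\nu\{z:\langle\omega,z\rangle\le t\}$ is then bounded by $\Delta$ in absolute value. Let $\hat\nu(\theta)=\sum_z\nu(z)e^{-2\pi i\langle\theta,z\rangle}$. Integration by parts on $[-dk,dk]$ and Plancherel's theorem give $\int_0^d|\hat\nu(s\omega)|^2ds=O(k\Delta^2)$. Integrating over $\omega$, we get

$$k^{-d}\le\sum_z\nu(z)^2=\int_{[0,1]^d}|\hat\nu|^2=O(k\Delta^2).$$

The minimax theorem now gives the stated margin.

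Scale the combination to total weight $CK^{2\varepsilon}k^d$, with $C$ a large constant, and apply Lemma 1 in dimension $d$. The margin is $\Omega(CK^{2\varepsilon}k^{(d-1)/2})$, while the rounding error is $O(\sqrt CK^\varepsilon k^{(d-1)/2})$. We obtain a vote $G$ of $O(K^{2\varepsilon}k^d)$ members such that $\sigma G$ everywhere exceeds the canonical excess of an active variable.

**Slabs.** Two affine functions can produce a vote equal to $2$, or to $-2$, inside a slab and to $0$ outside it. Consider the boxes $Z_i=[k]^d+(iL,0,\dots,0)$. For a suitable $L$ of polynomial bit length, the part of one box cut off by any halfspace can be isolated by a slab that misses all other boxes.

To see this, realize the cut on $[k]^d$ by an integer affine function $g$ without zeros on the grid. Replacing $g$ by $(k+1)g+z_1$ makes its first coefficient nonzero. Let $\Gamma_0$ be a uniform bound for $|g|$ on the grid. Then $L=3\Gamma_0+2$ and the translates of the slab $0<g<\Gamma_0+1$ suffice.

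**The schedule.** Number the variables by positive integers. We list inequalities in $\rho$ consecutive *rounds*. A round has one *step* for the test of each original equation, and $K$ steps, called *probes*, for each marked variable. Number all steps by $t=1,\dots,M$.

A probe of $v$ consists of the test of its halving equations and one further inequality,

$$\sigma_tX_3(z_t)-X_1(v_I)+X_2(c_0)>0.\tag{8}$$

Here $z_t$ is a point of $Z_{2v+1}$ used by no other probe, which is possible because $\rho K\le k^d$. The symbol $X_3(z_t)$ is a new unknown. The signs $\sigma_t$ are independent and uniform.

Each step has $O(\log K)$ inequalities, and each inequality will give one row. So $m=O(\rho K^{2+\varepsilon}\log K)$, as required.

**The rows.** Split $\mathbb R^{n+1}$ into three *blocks* $\mathbb R^2\times\mathbb R^2\times\mathbb R^{d+1}$. At step $t$, represent each unknown with subscript $j$ by a vector in block $j$:

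- $X_1(u)$ and $X_2(u)$ by $(2u+t/(4M),\,1)$;
- $X_1(u^\circ)$ by $(2u+1+t/(4M),\,1)$;
- $X_3(u)$ by $(z,1)$ for a fixed $z\in Z_{2u}$, and $X_3(z_t)$ by $(z_t,1)$.

Using Property 1(a), perturb the vectors of block 3, one for each pair of an unknown and a step, so that any $d+1$ of them are independent. In each of the other blocks, any two vectors are already independent.

Choose $\Gamma\ge5$ so that all these vectors have norm at most $\Gamma$ and Property 1(b) holds in each block with $\delta=1/\Gamma$. Put $T=\Gamma^6$. An inequality at step $t$, whose terms have signs $s_j$ and vectors $p_j$, becomes the row

$$(s_1p_1,\ s_2T^tp_2,\ s_3T^{2t}p_3).$$

Before drawing the signs $\sigma_t$, form these rows for both versions of every inequality (8). Perturb all of these *potential rows* into general position, moving each by at most $\Gamma^{-2}$. Their last coordinates are nonzero, and all numbers have polynomial bit length.

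**Yes-instances.** Use slabs that depend on a single block to give each unknown twice its canonical value. For each active $v$, use further slabs to produce $2G$ on $Z_{2v+1}$, where $G$ matches the signs $\sigma_t$. The vote on each row is then twice the left-hand side of its inequality, so it is positive. For an inactive $v$, inequality (8) holds with $X_3(z_t)=0$ because $e_v=-1$. Since $K^2\le k^d$, the length is at most some $q=O(K^{4\varepsilon}k^d)$.

**Reading a committee.** Consider any committee of length at most $W$. For a member $w=(w_1,w_2,w_3)$, its *dominant block* at step $t$ is the largest $j$ maximizing $T^{(j-1)t}\|w_j\|$. This index is nondecreasing in $t$. Call $w$ *irregular* at step $t$ if either of the following holds:

- two of these three magnitudes are nonzero and have ratio strictly between $\Gamma^{-3}$ and $\Gamma^3$;
- $|\langle w_j,p\rangle|<\|w_j\|/\Gamma$ for some $j$ and some vector $p$ of block $j$ at step $t$.

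The first event occurs at no more than 3 steps, and the second at no more than $1+1+d$ steps. So, if $D(t)$ is the number of irregular members, then $\sum_tD(t)\le(d+5)W$.

Suppose that $w$ is regular at step $t$ and its largest magnitude is $U$. On each potential row of this step, the dominant term has absolute value at least $U/\Gamma$. The other terms and the perturbation contribute at most $4U/\Gamma^2$. Hence the dominant block determines the sign.

Define the value at step $t$ of an unknown in block $j$, with vector $p$, as the sum of $\operatorname{sign}\langle w_j,p\rangle$ over the members with dominant block $j$. The vote on a potential row differs from the corresponding left-hand side by at most $2D(t)$. Thus Lemma 3 applies at step $t$ with $D=D(t)$.

Let $x_u(t)$ be the resulting value of $X_1(u)-X_1(u^\circ)$. A member contributes to it only while block 1 is dominant, and only if the root of $w_1$, viewed as an affine function on the line, lies in $[2u,2u+5/4]$. This happens for at most one $u$. The two signs involved are monotone in $t$, so the contribution has total variation at most 6.

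Define the *cost* of a round as the sum of its numbers $D(t)$ plus the sum, over all $u$, of the oscillation of $x_u(t)$ during the round. The total cost is at most $(d+11)W$.

**No-instances.** Suppose that $W\le\rho K^2/(4d+44)$. Then at least half of the rounds have cost at most $K^2/2$. Fix such a round. It has at least $K^2$ steps, so it contains a step $t_0$ with $D(t_0)=0$. Put $\lambda=x_o(t_0)\ge\Lambda/32$. Throughout the round, $|x_o(t)|\le2\lambda$.

Apply Lemma 3(a) to each original equation at its own step, and move the values to step $t_0$. Each variable occurs in at most $K^\varepsilon$ equations, so the defect of $x(t_0)$ is

$$O\bigl(K^2+K^{2+\varepsilon}\lambda/\Lambda+K^\varepsilon K^2\bigr)=O(K^{-2\varepsilon}\lambda).$$

By Lemma 2(iii), at least $K$ marked variables have $x_v(t_0)\ge\lambda K^{-1-\varepsilon}=\Omega(K^{1+2\varepsilon})$. At most $K/8$ variables oscillate by more than $4K$. So at least $7K/8$ marked variables satisfy $x_v(t)\ge x_o(t)K^{-1-\varepsilon}/4$ throughout the round.

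At least $7K^2/8-K^2/2=3K^2/8$ of their probes have $D(t)=0$. At each of these, $e_v>0$ by Lemma 3(c). The votes on the two versions of (8) sum to $-2e_v$, so one version is rejected. Summing over the rounds, the committee rejects a version of (8) in at least $\rho K^2/8$ probes.

The potential rows do not depend on the signs $\sigma_t$. There are $m^{O(W)}$ sequences of at most $W$ sign patterns on them. A fixed sequence with this many rejections accepts the random sample with probability at most $2^{-\rho K^2/8}$. By the union bound, with probability $1-o(1)$,

$$OPT=\Omega(\rho K^2/\log K)=\Omega(k^dK/\log K).\qquad∎$$

## Appendix 5: Proof of Lemma 5

Put $\rho=\lceil K^{4+6\varepsilon}\rceil$ and $H=\lceil(C\rho\log\rho/K)^{1/3}\rceil$, where $C$ is a large constant. Note that $H\ge K^{1+2\varepsilon}$. Let $\mathcal D$ be the set of integer vectors in $[H,2H]^2$ with coprime coordinates. It has $\Theta(H^2)$ elements.

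**A diagram of the system.** For each unknown $X$ in (2)–(4), take a line $\ell_X$ of direction $(1,-1)$ and a line $\bar\ell_X$ of direction $(1,2)$. For each inequality, take three concurrent lines of directions $(1,0)$, $(0,1)$ and $(1,1)$, one for each term. We distinguish three kinds of intersection points, called *sites*.

- The *positive* sites are the points $\ell_X\cap\bar\ell_X$ and the triple points.
- The *negative* sites are the intersections of the line of a term $+X$ with $\bar\ell_X$, and of the line of a term $-X$ with $\ell_X$.
- The *probe* site of a marked $v$ is $\ell_{X_1(v_I)}\cap\bar\ell_{X_2(c_0)}$.

There are $O(K^{2+\varepsilon})$ sites. Given integer weights on the lines, the *load* of a site is the total weight of its lines. Call the weights *valid* if all positive sites have positive load and all negative sites have negative load.

For valid weights, let $X$ be the weight of $\ell_X$. The weight of the line of a term is then smaller than that term. So these values solve (2)–(4), and the probe site of $v$ has load greater than $e_v$.

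Conversely, given an integer solution, put weight $7X$ on $\ell_X$ and $1-7X$ on $\bar\ell_X$. Weight the other lines so that each negative site has load $-1$. Each triple point then has load at least $7-6=1$. So the weights are valid, and the probe site of $v$ has load $7e_v+1$.

Choose the offsets of the lines generically, subject to the concurrencies. Then the sites are distinct, each lies only on its own lines, and no difference of two sites is parallel to a vector in $\mathcal D$. Random offsets of polynomial bit length achieve this with high probability, and the conditions can be checked. Shrink the diagram until all sites lie within $1/(100H)$ of the origin.

**Cells and wires.** Translate the diagram by all vectors of $[\rho]^2$. Call each copy a *cell*. Each line of the diagram gives $O(\rho)$ distinct translates, called *wires*.

A line with direction $u\in\mathcal D$ meets copies of at most one site, because $0<|\det(u,z-z')|<1$ for distinct sites $z,z'$ of the diagram. For given $u$, the copies of one site lie on $O(H\rho)$ such lines. Around each of these lines fix a narrow *strip* that contains no other sites.

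Now perturb the wires slightly. Shift each wire of direction $(1,-1)$ or $(1,2)$ by an independent random amount. For each inequality, replace the copies $(\alpha+i,\beta+j)$ of its triple point by the grid

$$\Bigl(\alpha'+\frac{\theta^i-1}{\theta-1},\ \beta'+\frac{\theta^j-1}{\theta-1}\Bigr),\qquad i,j\in[\rho].$$

Here $(\alpha',\beta')$ is an independent small random shift of $(\alpha,\beta)$, and $\theta=1+1/R$ for a large integer $R$. All shifts are drawn from exponentially fine grids. Points with equal $i$, equal $j$, or equal $i-j$ remain collinear, and their lines are the new wires of this inequality. The other sites move with their wires.

*With probability $1-o(1)$, every line that is not a wire contains at most 8 sites.* To prove this, first consider three distinct points of one grid, with relative indices $(0,0)$, $(a,b)$ and $(a',b')$. They are collinear exactly when

$$(\theta^a-1)(\theta^{b'}-1)=(\theta^{a'}-1)(\theta^b-1).$$

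By the rational root theorem, this must be an identity in $\theta$. So the multisets $\{a+b',a',b\}$ and $\{a'+b,a,b'\}$ coincide. This forces $a=a'=0$, or $b=b'=0$, or both $a=b$ and $a'=b'$. In each case the three points lie on a wire.

Next, call each independently shifted wire or grid an *object*. Two sites depend on at most four objects. Let $\ell$ be the line through them, and let a third site depend on a further object. Shifting that object moves the third site freely, if it is a triple point, or along its other wire. So the probability that it lies on $\ell$ while $\ell$ is not a wire is exponentially small. By a union bound, with high probability all sites on any such $\ell$ depend only on those four objects. Each of these sites lies on one of the individually shifted wires or is a triple point of one of the grids. Each object accounts for at most two of them, which proves the claim.

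**The sample.** Each site $z$ gives two *potential points*, $z$ and $z^*=z+\delta(1,3)$, where $\delta$ is very small. At a positive site, $z$ has label $1$ and $z^*$ has label $-1$. At negative and probe sites the labels are reversed.

Keep both points of every positive and negative site. In each cell, independently, keep just one of the $2|\mathcal M|$ probe points, chosen uniformly. Then $m=O(\rho^2K^{2+\varepsilon})=O(K^{10+13\varepsilon})$.

To obtain general position, choose $u$ so that $\langle u,\cdot\rangle$ is injective on the potential points. Apply the map $z\mapsto z+\tau\langle u,z\rangle^2u^\perp$ with a very small $\tau>0$. A line through two potential points becomes a parabola, and noncollinear triples remain noncollinear. We keep the same names for the images of the points.

**Yes-instances.** As in Appendix 4, two members can add $\pm2$ to the vote on a slab. Start with one negative constant member. Using the strips of one direction in $\mathcal D$, add 2 at both points of every negative and probe site.

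Take the weights obtained from the canonical solution. Along each wire, add twice its weight on a slab so thin that it contains only the points $z$ of that wire. Now $F(z^*)=-1$ at positive sites, $F(z^*)=1$ at the other sites, and

$$F(z)-F(z^*)=2\cdot\mathrm{load}(z).\tag{9}$$

All points are classified correctly, except possibly the probe points of active variables. So far we have used $O(H\rho K^{2+\varepsilon}+\rho K^{2+5\varepsilon})=O(\rho^2/K)$ members.

Fix a marked $v$. For a cell $p\in[\rho]^2$, let $\sigma(p)$ be the label of its retained probe point if that point belongs to $v$, and 0 otherwise. These variables are independent and symmetric, and each is nonzero with probability at most $1/K$. Give every strip through the probe sites of $v$ the weight $\operatorname{sign}\sum\sigma(p)$, where the sum is over its cells. There are $O(H^3\rho)$ such strips.

Condition on $\sigma(p)=1$; the case $-1$ is symmetric. The weights of the $|\mathcal D|$ strips through $p$ are independent. Each equals $\operatorname{sign}(1+S)$, where $S$ is symmetric and has variance at most

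$$\rho/(HK)\le H^2/(C\log\rho).$$

The characteristic function of $S$ is nonnegative, so 0 is its most likely value. Chebyshev's inequality gives

$$\mathbb E\operatorname{sign}(1+S)\ge\Pr[S=0]=\Omega(\sqrt{C\log\rho}/H).$$

By Hoeffding's inequality, the total weight at $p$ is $\Omega(H\sqrt{C\log\rho})$, except with probability $\rho^{-\Omega(C)}$. For large $C$, with probability $1-o(1)$, the total weight has this size and the correct sign in every cell. The reduction checks this event, which does not depend on the exact cover. If any check fails, it outputs a fixed linearly separable sample and $q=1$.

For each active $v$, add twice these weights to the vote. Since $H\ge K^{1+2\varepsilon}$, this outweighs the load $7e_v+1$ and classifies the retained probe points of $v$ correctly. No other points are affected. The total length is at most some $q=O(\rho^2K^{\varepsilon-1}\log K)$.

**No-instances.** Fix a sequence of at most $W\le\rho^2/16$ affine functions that correctly classifies all points at positive and negative sites. For each member $f$, Property 1(c) gives a set $\ell_f$, either a line or empty, such that $f(z)$ and $f(z^*)$ have the same sign at every site outside $\ell_f$.

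If $\ell_f$ is not a wire, discard the at most 8 cells containing its sites. If it is a wire, follow its sites in order. The corresponding points $z$ lie in order on one parabola, and the points $z^*$ on another. So $\operatorname{sign}f(z)-\operatorname{sign}f(z^*)$ changes at most four times. The sites of a cell are consecutive on the wire. Discard each cell within which a change occurs.

At least $\rho^2/2$ cells remain. In each of them, give a wire $\ell$ the weight

$$\frac12\sum_{f:\ \ell_f=\ell}\bigl(\operatorname{sign}f(z)-\operatorname{sign}f(z^*)\bigr),$$

where $z$ is any site of the cell on $\ell$. These integer weights are well defined and satisfy (9), so they are valid. By Corollary 1, at least $K$ probe sites of the cell have positive load. At such a site $F(z)>F(z^*)$, whereas the labels require $F(z)<0<F(z^*)$. Hence at least $K$ of the at most $2K^{1+\varepsilon}$ probe points of the cell are misclassified.

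The fixed sequence is therefore a committee for the random sample with probability at most $\exp(-\rho^2K^{-\varepsilon}/4)$. There are $K^{O(W)}$ sequences of sign patterns on the potential points. By the union bound, $OPT=\Omega(\rho^2K^{-\varepsilon}/\log K)$ with probability $1-o(1)$. ∎

## Appendix 6: Proof of Lemma 6

For each $t\in[nm]$, place a labeled copy of the planar sample in the plane $\mathbb R^2\times\{(t,t^2,\dots,t^{n-2})\}$. Perturb the union slightly into general position by Property 1(a). A planar committee, realized with coefficients of polynomial bit length, extends to the new sample by ignoring the extra coordinates. So the new optimum is at most the planar one, and hence at most $m$.

Conversely, take an optimal committee for the new sample. For each member $f$, Property 1(c) gives a nonzero affine function $f_0$ with the following property: at each unperturbed point, $f_0$ either vanishes or has the sign that $f$ has at the perturbed point.

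The function $f_0$ vanishes identically on at most $n-2$ of the planes. So there is a plane on which none of these functions vanishes identically. By general position of the planar sample, each $f_0$ vanishes at no more than two sample points of this plane. A small change of $f_0$ gives these points the required signs. We obtain a planar committee of the same length. ∎
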